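\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\Ga}{\boldsymbol{\gamma}}

\title{Generalized conditional gradient:\\ a short proof of the rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the $O(1/k)$ rate stated by Rakotomamonjy, Flamary and Courty \cite{rfc} for the generalized conditional gradient method. The idea is to compare the step with the error \emph{after} the iteration instead of the error before it. Exact line search and the Armijo rule then give the same telescoping inequality, with no auxiliary step schedule, recursion lemma or initial phase. For exact line search we obtain the stated bound in full. For the Armijo rule we show that the stated constant is false in general, and we prove a corrected one.
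\end{abstract}

\section{Generalized conditional gradient}

Consider the problem
\begin{equation}\label{eq:prob}
\min_{\x\in\Pp}\quad F(\x)=f(\x)+g(\x),
\end{equation}
where $\Pp\subset\R^n$ is nonempty, compact and convex, and $f$ and $g$ are convex and differentiable on an open convex set containing $\Pp$. The generalized conditional gradient method \cite{mine,bredies}, recalled in Algorithm~\ref{algo}, finds its search direction by linearizing $f$ and leaving $g$ unchanged. We fix a minimizer $\x^\star$ and write, for the points produced by the algorithm,
\[
h_k=F(\x_k)-F(\x^\star),\qquad
\varphi_k(t)=F\big(\x_k+t(\s_k-\x_k)\big)-F(\x^\star),\qquad
G_k=\langle\nabla F(\x_k),\x_k-\s_k\rangle .
\]
Thus $\varphi_k(0)=h_k$, $\varphi_k'(0)=-G_k$ and $\varphi_k(\alpha_k)=h_{k+1}$.

\begin{algorithm}[ht]
\caption{Generalized conditional gradient}\label{algo}
\begin{algorithmic}[1]
\STATE Pick $\x_0\in\Pp$
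\FOR{$k=0,1,2,\dots$}
\STATE Pick $\s_k\in\argmin_{\s\in\Pp}\ \langle\nabla f(\x_k),\s\rangle+g(\s)$
\STATE If $G_k=0$, stop and set all later iterates equal to $\x_k$
\STATE Pick $\alpha_k\in[0,1]$ by exact line search or by the Armijo rule
\STATE Set $\x_{k+1}=\x_k+\alpha_k(\s_k-\x_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Exact line search minimizes $\varphi_k$ on $[0,1]$. The Armijo rule \cite{bertsekas}, with parameters $\sigma,\beta\in(0,1)$, takes the largest $t\in\{1,\beta,\beta^2,\dots\}$ that passes the test
\begin{equation}\label{eq:armijo}
\varphi_k(t)\le h_k-\sigma tG_k .
\end{equation}
Such a $t$ exists when $G_k>0$, because $\varphi_k'(0)<-\sigma G_k$.

The main theorem of Rakotomamonjy et al.\ \cite{rfc} asserts that this algorithm satisfies
\begin{equation}\label{eq:claim}
h_k\le\frac{2C}{k+2}\qquad(k\ge1),
\end{equation}
where $C$ is a curvature constant of $F$, defined in \eqref{eq:curv} below. They add that the same bound holds for the prescribed step $\alpha_k=2/(k+2)$. Their proof appeals to the induction of Jaggi \cite{jaggi}, which covers exact line search and the prescribed step but not the Armijo rule.

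All three step rules are treated below. The proof for the two line searches consists of Lemma~\ref{lem:gap} and the three short paragraphs that follow Theorem~\ref{thm:rate}, and it uses no outside result. Section~\ref{sec:related} compares it with earlier proofs.

\section{Convergence analysis}

\subsection{Intermediate result and gap certificate}

The composite structure enters only through the following standard chain of inequalities \cite{yu,rfc}. Its middle term is the computable certificate
\[
\delta_k=\langle\nabla f(\x_k),\x_k-\s_k\rangle+g(\x_k)-g(\s_k).
\]

\begin{lemma}\label{lem:gap}
At every iteration, $h_k\le\delta_k\le G_k$.
\end{lemma}

\begin{proof}
The convexity of $f$, the choice of $\s_k$ and the convexity of $g$ give, in this order,
\[
h_k\ \le\ \langle\nabla f(\x_k),\x_k-\x^\star\rangle+g(\x_k)-g(\x^\star)\ \le\ \delta_k\ \le\ G_k .\qedhere
\]
\end{proof}

In particular $G_k\ge0$, and the algorithm stops only at a minimizer. Neither line search increases $F$, so both satisfy
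\begin{equation}\label{eq:order}
0\le h_{k+1}\le h_k\le G_k .
\end{equation}

\subsection{Proof of convergence}

Convergence without a curvature assumption is deduced in \cite{rfc} from a theorem on gradient related directions. For completeness we give the usual direct argument. It is not needed for the rate.

\begin{proposition}
With either line search, $h_k\to0$. Hence every limit point of $(\x_k)$ solves \eqref{eq:prob}.
\end{proposition}

\begin{proof}
Otherwise \eqref{eq:order} gives $\varepsilon>0$ with $G_k\ge h_k\ge\varepsilon$ for all $k$. For exact line search, set $\sigma=\beta=1/2$. A differentiable convex function on an open convex set has a continuous gradient \cite[Corollary~25.5.1]{rockafellar}, so $\nabla F$ is uniformly continuous on the compact set $\Pp$. By the mean value theorem, some $t=\beta^m$ independent of $k$ satisfies
\[
\varphi_k(t)\le h_k-tG_k+t(1-\sigma)\varepsilon\le h_k-\sigma tG_k .
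\]
Exact line search does at least as well as this step, and the Armijo rule takes $\alpha_k\ge t$. In both cases $h_{k+1}\le h_k-\sigma t\varepsilon$ for all $k$, which contradicts $h_k\ge0$.
\end{proof}

\subsection{Rate of convergence}

As in \cite{rfc}, assume that
\begin{equation}\label{eq:curv}
F\big(\x+t(\y-\x)\big)\le F(\x)+t\langle\nabla F(\x),\y-\x\rangle+\frac C2t^2
\qquad(\x,\y\in\Pp,\ 0\le t\le1).
\end{equation}
We take $C>0$, since the case $C=0$ follows by letting $C\downarrow0$. From \eqref{eq:curv} and $h_k\le G_k$,
\begin{equation}\label{eq:parabola}
\varphi_k(t)\le h_k-tG_k+\frac C2t^2\quad(0\le t\le1),
\qquad\text{and in particular}\qquad \varphi_k(1)\le\frac C2 .
\end{equation}

\begin{theorem}\label{thm:rate}
For every $k\ge1$, Algorithm~\ref{algo} satisfies
\[
h_k\le\frac{2C}{k+3}\quad\text{with exact line search},\qquad
h_k\le\frac{C}{2\beta\sigma(1-\sigma)\,k}\quad\text{with the Armijo rule}.
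\]
\end{theorem}

\begin{proof}
We show that every iteration satisfies
\begin{equation}\label{eq:key}
h_k-h_{k+1}\ge c\,h_kh_{k+1},
\end{equation}
with $c=1/(2C)$ for exact line search and $c=2\beta\sigma(1-\sigma)/C$ for the Armijo rule.

\emph{Exact line search.} Since $h_{k+1}\le\varphi_k(1)\le C/2$, the step $t=h_{k+1}/C$ lies in $[0,1]$. So $h_{k+1}\le\varphi_k(t)$, and \eqref{eq:parabola} and \eqref{eq:order} give
$h_k-h_{k+1}\ge t\,(G_k-h_{k+1}/2)\ge t\,h_k/2=c\,h_kh_{k+1}$.

\emph{Armijo rule.} Here $(1-\sigma)h_{k+1}\le C\alpha_k/(2\beta)$. Indeed, if $\alpha_k=1$, then $h_{k+1}=\varphi_k(1)\le C/2$. If $\alpha_k<1$, then $\alpha_k/\beta$ failed the test \eqref{eq:armijo}, so \eqref{eq:parabola} gives $(1-\sigma)G_k<C\alpha_k/(2\beta)$, and $h_{k+1}\le G_k$. Therefore
$h_k-h_{k+1}\ge\sigma\alpha_kG_k\ge\sigma\alpha_kh_k\ge c\,h_kh_{k+1}$.

\emph{Summation.} We may assume $h_k>0$, so that all earlier errors are positive. Then \eqref{eq:key} reads $1/h_{j+1}-1/h_j\ge c$ for $j<k$. Summing from $j=0$ gives $1/h_k\ge ck$, which is the Armijo bound. For exact line search, summing from $j=1$ and using $h_1\le C/2$ gives $1/h_k\ge(k+3)/(2C)$.
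\end{proof}

This proves \eqref{eq:claim} for exact line search. For the prescribed step $\alpha_j=2/(j+2)$ we use the classical weighted sum \cite{bach,freund,nesterov}. By \eqref{eq:parabola} and $h_j\le G_j$,
\[
(j+1)(j+2)\,h_{j+1}-j(j+1)\,h_j\ \le\ 2C\,\frac{j+1}{j+2}\ \le\ 2C\,\frac{k+1}{k+2}\qquad(0\le j<k).
\]
Adding these $k$ inequalities and dividing by $k(k+1)$ gives \eqref{eq:claim}.

The denominator $k$ in the Armijo bound can also be improved to $k+3$, because $h_1\le1/(4c)$. If $\alpha_0=1$, this follows from $h_1\le C/2$ and $c\le1/(2C)$. If $\alpha_0<1$, the failed test gives $\sigma\alpha_0\ge ch_0$, so $h_1\le h_0-ch_0^2\le1/(4c)$. Summing from $j=1$ now yields $1/h_k\ge c(k+3)$. Thus the Armijo rule satisfies \eqref{eq:claim} with $C$ replaced by $C/(4\beta\sigma(1-\sigma))$. For small $\sigma$, a loss of order $1/\sigma$ cannot be avoided.

\begin{proposition}\label{prop:example}
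Let $0<\sigma\le1/256$ and $0<\beta<1$. There is a one-dimensional instance of \eqref{eq:prob} on which the Armijo rule gives $(k+2)h_k>C/(128\sigma)\ge2C$ at $k=\lfloor1/(8\sigma)\rfloor$. In particular, \eqref{eq:claim} fails.
\end{proposition}

\begin{proof}
Put $r=1-2\sigma$, and take $\Pp=[-1,1]$, $f(x)=rx^2/2$, $g(x)=x^2/2$ and $x_0=1$. Then \eqref{eq:curv} holds with $C=4(1+r)$. We have $s_j=-rx_j$ and $G_j=(1+r)^2x_j^2$, so
\[
F(x_j)-F(s_j)=\tfrac12(1+r)(1-r^2)x_j^2=\sigma G_j .
\]
The unit step is therefore always accepted, and $x_j=(-r)^j$. Bernoulli's inequality gives
$h_k=\frac C8r^{2k}\ge\frac C8(1-4\sigma k)\ge\frac C{16}$. Finally, $k+2>1/(8\sigma)$.
\end{proof}

\subsection{Related works and discussion}\label{sec:related}

The $O(1/k)$ rate of this method is well known \cite{bach,yu,nesterov}, and so are Lemma~\ref{lem:gap} and inequality \eqref{eq:parabola}. The denominator $k+3$ for exact line search appears in Pe\~na \cite{pena}, who also uses the bound $C/2$ after one iteration. The proofs we know pass from \eqref{eq:parabola} to the rate in one of two ways.

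The first compares the line search with the schedule $2/(k+2)$, then solves the resulting recurrence by induction or by a weighted sum. This is the route of \cite{jaggi,rfc}, and recently of Richt\'arik and Tovmasyan \cite{richtarik}. It requires each step to achieve the decrease guaranteed for the schedule. Proposition~\ref{prop:example} shows that Armijo steps need not do so.

The second, which goes back to \cite{frank,dunn}, compares the step with the current error and is the closest to ours. Since steps cannot exceed $1$, it produces a truncated recurrence
\[
h_{k+1}\le h_k\big(1-a\min\{1,bh_k\}\big).
\]
Kunisch and Walter \cite[Section~4]{kunisch} remove the truncation by normalizing with $h_0$, and then apply a recursion lemma. Pe\~na \cite[Theorems~1 and~2]{pena} and Zhao \cite[Theorems~3.1 and~3.2]{zhao} split the run into a geometric phase and a sublinear phase, and apply a recursion lemma to the second. These papers work in more general settings, but the truncation remains when their arguments are specialized to \eqref{eq:curv}. D\'iaz Mill\'an et al.\ \cite{diaz} bound the Armijo step from below by a multiple of the current gap, using auxiliary constants of the problem. The use of the last rejected step and the telescoping of reciprocals are both borrowed from this line of work.

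What we add is the comparison of the step with $h_{k+1}$, of which we know no earlier use for this method. No bound $\alpha_k\ge bh_k$ can hold with $b>0$ depending only on $C$, $\sigma$ and $\beta$, because adding a linear function to $f$ can make $h_0$ arbitrarily large without changing $C$. For the Armijo rule, the bound $\alpha_k\ge bh_{k+1}$ does hold, because a unit step leaves an error of at most $C/2$. The truncation thus disappears, together with the two phases, the recursion lemma and the dependence on $h_0$.

Our claim of greater simplicity concerns the theorem for Algorithm~\ref{algo} with both of its line searches. For exact line search alone, the earlier proofs can already be cut to a few lines and the saving is small. For the prescribed step we claim no simplification.

\section{Application to machine learning problems}

We finish by evaluating the constants for the two problems studied in \cite{rfc}.

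\subsection{Regularized optimal transport}

Here $\Pp$ is a transport polytope, $f(\Ga)=\langle\Ga,\mathbf M\rangle+\lambda_2\Omega(\Ga)$ for a cost matrix $\mathbf M$ and a positive semidefinite quadratic form $\Omega$, and $g(\Ga)=\lambda_1\sum_{i,j}\gamma_{ij}\log\gamma_{ij}$, with $\lambda_1,\lambda_2>0$. The entropy is continuous on $\Pp$ but not differentiable where an entry vanishes, so \eqref{eq:curv} is not available.

The standard remedy is to use only the curvature of $f$ \cite{yu,nesterov,pena}. The function $f$ satisfies \eqref{eq:curv} with the constant $C_f=2\lambda_2\max_{\Ga,\Ga'\in\Pp}\Omega(\Ga-\Ga')$. Adding the convexity inequality for $g$ along the segment gives
\[
\varphi_k(t)\le h_k-t\delta_k+\frac{C_f}{2}t^2 .
\]
Moreover, the proof of $h_k\le\delta_k$ does not differentiate $g$. Replace $G_k$ by $\delta_k$ in the stopping test and in \eqref{eq:armijo}. The last display shows that backtracking terminates, and the proof of Theorem~\ref{thm:rate} applies unchanged with $(\delta_k,C_f)$ in place of $(G_k,C)$. The resulting bounds do not depend on $\lambda_1$.

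\subsection{Learning with elastic-net regularization}

Here $\Pp=\{\x:\|\x\|_1\le\tau\}$, $f(\x)=L(\mathbf Z\x)$ and $g(\x)=\lambda\|\x\|_2^2$. Suppose that the convex loss $L$ has an $\ell$-Lipschitz gradient and that the columns of $\mathbf Z$ have Euclidean norm at most $R$. For $\x,\y\in\Pp$ we have $\|\y-\x\|_2\le2\tau$ and $\|\mathbf Z(\y-\x)\|_2\le2\tau R$. Hence Theorem~\ref{thm:rate} applies with $C=4\tau^2(\ell R^2+2\lambda)$. The instance in Proposition~\ref{prop:example} is a least-squares problem of this form, so the dependence on $\sigma$ already occurs in this application.

\end{document}
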